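\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\nc}{\mathfrak n}
\DeclareMathOperator{\mom}{MoM}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\fat}{fat}

\title{The Sample Complexity of Uniform Median-of-Means\\ for Every Class and Every Heavy-Tailed Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
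\maketitle

\begin{abstract}
We determine when the Median of Means (MoM) estimates the means of all functions in a class simultaneously, assuming only a bound on their $p$-th central moments for some $p\in(1,2]$. H{\o}gsgaard and Paudice gave a sufficient condition in terms of a discretization of the class. We replace it by a condition that is necessary and sufficient for every class and every distribution, up to absolute constants in the accuracy: the Rademacher complexity of the centered and clipped class must be small. The lower bound extends to all monotone estimators that satisfy a one-variable calibration requirement, so none of them beats MoM on any instance. Applications include a tight bound for linear regression with Lipschitz losses and a nearly tight bound for unbounded classes of finite fat-shattering dimension.
\end{abstract}

\section{Introduction}
Estimating one expectation from heavy-tailed data is well understood. Suppose that the $p$-th central moment is at most $v$, where $p\in(1,2]$, and let
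\[
m_\eps=(v/\eps^p)^{1/(p-1)}.
\]
The \emph{Median of Means} (MoM) returns the median of the averages over $\kappa$ batches of $m$ points \cite{NY,JVV,AMS}. With about $\ln(1/\delta)$ batches of about $m_\eps$ points, its error is $O(\eps)$ with probability $1-\delta$. No estimator does better in the worst case \cite{DLLO}.

In learning, one sample has to serve a whole class $\cF$ of functions. Writing $\mu_f$ for the mean of $f$ under the data distribution $\cD$, the goal becomes
\begin{equation}\label{eq:goal}
\PP\Big(\sup_{f\in\cF}|\mom(f,X)-\mu_f|\le\eps\Big)\ge1-\delta .
\end{equation}
H{\o}gsgaard and Paudice \cite[Theorem 1]{HP} proved \eqref{eq:goal} for classes that, with high probability, can be approximated in $L_1$ on most batches by $N_\cD(\eps/16,m)$ functions. They require
\begin{equation}\label{eq:HP}
m\ge\Big(\frac{400\cdot16^p\,v}{\eps^p}\Big)^{\frac1{p-1}},\qquad
\kappa\ge\max\Big\{\kappa_0(\delta/8),\ \frac{10^6\ln2}{99},\ 50\ln\frac{8N_\cD(\eps/16,m)}{\delta}\Big\},
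\end{equation}
where $\kappa_0$ is a threshold attached to the approximation. This bound multiplies the batch size by the entropy at the finest scale, which can be wasteful by a polynomial factor. They left open the problem of matching upper and lower bounds. We solve it for MoM on each individual pair $(\cF,\cD)$, up to absolute constants in the accuracy.

\subparagraph{Contributions.} Let $R_n(M)$ be the Rademacher complexity, on $n$ points, of the functions $f-\mu_f$ clipped to $[-M,M]$.
\begin{itemize}
\item We characterize \eqref{eq:goal} for all batch sizes $m\ge(64v/\eps^p)^{1/(p-1)}$ (Theorem~\ref{thm:main}). If $R_{m\kappa}(m\eps)\le\eps/100$, then MoM succeeds with probability at least $1-e^{-\kappa/8}$. If $R_{m\kappa}(m\eps)>140\eps$, then it fails with probability more than $1/2$. No discretization or envelope function is assumed. Up to the constant in the accuracy, the resulting sample complexity is at most that of \eqref{eq:HP}, and at most that of any other valid bound for MoM with such batches.

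\item We show that MoM is optimal, instance by instance, among monotone calibrated estimators, a family that contains the sample mean and suitably trimmed means (Theorem~\ref{thm:opt}). On the clipped class, the same quantity is a minimax lower bound for all estimators.

\item We derive explicit bounds. For regression with Lipschitz losses in $\R^d$ we get the optimal $m_{\eps/C}(d+\ln(1/\delta))$. For $k$-means we remove the factor $\ln(1/\eps)$ from the bound of \cite{HP}. For general classes we show that the batch size multiplies the fat-shattering dimension at the large scale $\eps m_\eps$, and not at scale $\eps$.

\item The main new ingredient is a selection lemma. The function with the largest clipped empirical mean has a lower tail, on the very sample that selected it, that obeys the same moment bound as on fresh data.
\end{itemize}

\section{Related Work}
For bounded classes, the uniform error of the sample mean is governed by the Rademacher complexity \cite{LT,BLM} and, in the worst case over distributions, by the fat-shattering dimension \cite{ABCH,CEP,AHMW}.

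Under heavy tails, upper bounds in terms of the unclipped Rademacher complexity, or of the expected supremum of the empirical process, are known for MoM \cite{LM19,LLM}, for smoothed variants of it \cite{Minsker}, and for the trimmed mean \cite[Theorem 3.1]{OR}. These quantities are infinite when the centered class has no integrable envelope. Depersin \cite{Depersin} analyzes MoM through the VC dimension. Bartl and Mendelson \cite{BM} build a chaining estimator that has access to approximate $L_2(\cD)$ distances.

Clipping as a tool for upper bounds is not ours. It is used for trimmed means by Lugosi and Mendelson \cite{LM21} and by Oliveira and Resende, whose general result \cite[Theorem 6.1]{OR} does not need a finite expected supremum; see also \cite{ORT}. The sufficiency half of Theorem~\ref{thm:main} combines this idea with the bounded-differences argument of \cite{LM19,LLM}.

The lower bounds that we know concern a single mean \cite{DLLO,DLSV}, or linear functions under particular families of distributions \cite{DL,CTBJ,ACHLZ}. Among them, Aden-Ali et al.\ \cite{ACHLZ} exhibit a distribution on which projection-based MoM is polynomially suboptimal. Oliveira and Resende \cite[Remark 1]{OR} ask whether their complexity term is optimal, and note that its necessity is known only for Gaussian vectors. To our knowledge, ours is the first matching lower bound for robust estimators that holds for every class and distribution. Unlike \cite{OR}, we do not study contamination.

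\section{Sample Complexity Bound}
This section states the main results and derives them from three lemmas, which are proved in Appendix~\ref{app:lemmas}.

\subsection{Notation}
Throughout, $p\in(1,2]$, $\cF$ is a countable class of $\cD$-integrable functions, and $0<v<\infty$ satisfies
\[
\sup_{f\in\cF}\E|f(X_1)-\mu_f|^p\le v .
\]
Countability only serves measurability. For the parametric classes of Section~\ref{sec:appl}, continuity lets us pass to a countable dense set of parameters. The letter $C$ denotes absolute constants, independent also of $p$.

The sample $X=(X_1,\dots,X_n)$ is i.i.d.\ from $\cD$, and $P_ng=\frac1n\sum_ig(X_i)$. When $n=m\kappa$, we split the sample into $\kappa$ consecutive batches of size $m$ and write $A_j(g)$ for the average of $g$ on batch $j$. Then $\mom(f,X)$ is the $\lceil\kappa/2\rceil$-th smallest of $A_1(f),\dots,A_\kappa(f)$.

The variables $\xi_i$ are independent uniform signs, and $t_\pm=\max\{\pm t,0\}$. We put
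\[
\cH=\{\pm(f-\mu_f):f\in\cF\},\qquad \tau_M(t)=\max\{-M,\min\{t,M\}\},\qquad b(M)=v/M^{p-1}.
\]
The number $b(M)$ bounds the bias caused by clipping. Indeed, for $h\in\cH$ and $q\in[p,2]$, the inequalities $|t-\tau_M(t)|\le|t|^p/M^{p-1}$ and $|\tau_M(t)|^q\le M^{q-p}|t|^p$ give
\begin{equation}\label{eq:clip}
|\E\tau_M(h(X_1))|\le b(M),\qquad \E|\tau_M(h(X_1))|^q\le M^{q-1}b(M).
\end{equation}
Finally, $M_\eps=\eps m_\eps=(v/\eps)^{1/(p-1)}$ is the level at which $b(M_\eps)=\eps$.

\subsection{Proof Overview}
A single value larger than $m\eps$ can spoil its batch, but it cannot spoil any other batch, however large it is. So for the upper bound it is enough to control the functions clipped at $M=m\eps$.

For the converse, suppose that the clipped class has large complexity. Then some $h\in\cH$ has a large clipped empirical mean. This does not yet make MoM fail. The function $h$ depends on the sample, so it might also take huge negative values on it. Clipping hides their size, and they could pull half of the batch means down and restore the median. The moment assumption does not exclude this for an arbitrary data-dependent $h$.

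We therefore take the \emph{maximizer} $\hat h$ of the clipped empirical mean and compare it with the maximizer $\hat h_i$ computed without $X_i$. Adding a point can only move the maximizer towards functions that are larger at that point. With consistent tie-breaking this holds for the unclipped values too: $\hat h(X_i)\ge\hat h_i(X_i)$. Since $\hat h_i$ is independent of $X_i$, the moment assumption applies to it and bounds the negative values of $\hat h$. The positive values remain uncontrolled, but they can only push a monotone estimator further up.

\subsection{Main Result}
The following quantities take the place of the discretization of \cite{HP}.

\begin{definition}[Clipped complexity]
The \emph{clipped complexity} and the \emph{critical sample size} of $(\cF,\cD)$ are
\[
R_n(M)=\E\sup_{h\in\cH}\frac1n\sum_{i=1}^n\xi_i\,\tau_M(h(X_i)),\qquad
\nc(\eps)=\min\{n\ge1:R_n(M_\eps)\le\eps\},
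\]
with $\min\emptyset=\infty$.
\end{definition}

Clearly $0\le R_n(M)\le M$, and $R_n(M)$ is continuous in $M$. It is nondecreasing in $M$ by the contraction inequality (recalled in Appendix~\ref{app:lemmas}), because $\tau_{M'}=\tau_{M'}\circ\tau_M$ for $M'\le M$. It is nonincreasing in $n$, because an average of $n+1$ terms is the average of its leave-one-out averages. Hence $\nc$ is nonincreasing, and $R_n(M_\eps)\le\eps$ exactly when $n\ge\nc(\eps)$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\eps>0$, $m\ge(64v/\eps^p)^{1/(p-1)}$, $\kappa\ge1$ and $n=m\kappa$. Let $\mathcal S$ be the event that $\sup_{f\in\cF}|\mom(f,X)-\mu_f|\le\eps$.
\begin{enumerate}
\item[(a)] If $R_n(m\eps)\le\eps/100$, then $\PP(\mathcal S)\ge1-e^{-\kappa/8}$.
\item[(b)] In all cases, $\PP(\mathcal S)\le70\,\eps/R_n(m\eps)$.
\end{enumerate}
\end{theorem}

Define the sample complexity $n^*(\eps,\delta)$ of MoM on $(\cF,\cD)$ as the least $m\kappa$ for which \eqref{eq:goal} holds with $m\ge(64v/\eps^p)^{1/(p-1)}$. This range contains all batch sizes allowed in \eqref{eq:HP}.

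\begin{corollary}\label{cor:main}
For every $(\cF,\cD)$, every $0<\eps\le v^{1/p}$ and every $0<\delta\le1/2$,
\[
\nc(140\eps)\ \le\ n^*(\eps,\delta)\ \le\ \nc(\eps/128)+\Big(\frac{128v}{\eps^p}\Big)^{\frac1{p-1}}\Big(8\ln\frac1\delta+1\Big).
\]
\end{corollary}

\begin{remark}
We compare this with earlier bounds.
\begin{itemize}
\item Whenever the theorem of \cite{HP} applies with $n$ points and $\delta\le1/2$, Theorem~\ref{thm:main}(b) shows that $\nc(140\eps)\le n$. Our upper bound at accuracy $128\cdot140\,\eps$ is then at most $2n$. So it is never worse, up to constants, and Section~\ref{sec:fat} shows that it can be polynomially better.
\item By contraction, $R_n(M)$ is at most the unclipped Rademacher complexity of $\cH$. Thus MoM also attains the bound that \cite[Theorem 3.1]{OR} gives for the trimmed mean on uncontaminated data. Section~\ref{sec:reg} shows a polynomial gain over that bound.
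\item The confidence term is needed already for one function, in the worst case over distributions \cite{DLLO}. We do not claim that it is needed on each instance.
\item A Glivenko--Cantelli theorem for MoM follows: $n^*(\eps,\delta)$ is finite for all $\eps,\delta$ if and only if $R_n(M)\to0$ as $n\to\infty$ for every $M$.
\end{itemize}
\end{remark}

Next we ask whether another estimator could do better. For $w\in\R^n$, let $\bar w$ be the average of its entries, and let $w_\pi=(w_{\pi(1)},\dots,w_{\pi(n)})$ for a permutation $\pi$.

\begin{definition}[Monotone calibrated estimator]
A measurable map $T:\R^n\to\R$ is \emph{monotone} if it is nondecreasing in each coordinate. It is \emph{$(\eps,V)$-calibrated} if, for every $w\in\R^n$ with $\frac1n\sum_i|w_i-\bar w|^p\le V$ and a uniformly random permutation $\pi$,
\[
\PP(|T(w_\pi)-\bar w|>\eps)\le1/4 .
\]
\end{definition}

Calibration asks that $T$ be close to the average on data without outliers. It involves neither $\cF$ nor $\cD$.

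\begin{theorem}[Optimality]\label{thm:opt}
Let $\eps>0$, $V=16000\,v$, and $m_\eps\le n<\nc(140\eps)$.
\begin{enumerate}
\item[(a)] Every monotone $(\eps,V)$-calibrated $T$ satisfies, under $\cD$ itself,
\[
\PP\Big(\sup_{f\in\cF}|T(f(X_1),\dots,f(X_n))-\mu_f|>\eps\Big)\ge\frac12 .
\]
\item[(b)] There are $M>0$ and a finite class $\cG\subseteq\{\tau_M\circ(f-\mu_f):f\in\cF\}$ with the following property. For any estimator of the means of $\cG$ from $n$ i.i.d.\ points, there is a distribution $\cD'$ under which all members of $\cG$ have $p$-th central moment at most $V$, and the uniform error of the estimator exceeds $\eps$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
We comment on the scope of the two parts.
\begin{itemize}
\item The sample mean is monotone and always calibrated. The mean trimmed by a fraction $\eta\le1/4$ at each end is monotone, and by H\"older's inequality it is within $2V^{1/p}(2\eta)^{1-1/p}$ of $\bar w$. So it is calibrated when this bias bound is at most $\eps$. Lemma~\ref{lem:cal} shows that every monotone estimator with a high-confidence guarantee for a single mean is calibrated.
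\item Suppose that a monotone calibrated $T$, even one designed for the pair $(\cF,\cD)$, succeeds with probability above $1/2$ on $n\ge m_\eps$ points. By (a) and Corollary~\ref{cor:main}, MoM reaches accuracy $C\eps\le v^{1/p}$ and confidence $1-\delta$ with $n+m_\eps(8\ln(1/\delta)+1)$ points.
\item Clipping does not increase covering numbers or fat-shattering dimensions. So by (b), MoM is minimax optimal among all estimators, up to constants in $\eps$ and $v$, over all pairs $(\cF,\cD)$ obeying a given bound on the fat-shattering dimensions of $\{f+c:f\in\cF,c\in\R\}$.
\item Part (a) cannot hold for all estimators, even in a minimax sense. On the convex hull of finitely many functions, one can estimate the means of the extreme points and extend linearly. This can be polynomially better than treating each function separately \cite{ACHLZ}.
\end{itemize}
\end{remark}

\subsection{Analysis}
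The first lemma bounds the fraction of inaccurate batches.

\begin{lemma}[Clipping]\label{lem:upper}
Let $\eps>0$, $n=m\kappa$, $M=m\eps$ and $b=b(M)$. Then
\[
\E\sup_{h\in\cH}\frac1\kappa\sum_{j=1}^\kappa\ind\{|A_j(h)|>\eps\}\le\sqrt{\frac b\eps}+\frac{2b+8R_n(M)}{\eps}.
\]
\end{lemma}

The second lemma produces the function on which the estimators fail.

\begin{lemma}[Selection]\label{lem:sel}
Let $\cF$ be finite, $M>0$ and $b=b(M)$. Fix an ordering of $\cH$, and let $\hat h$ be the first maximizer of $P_n(\tau_M\circ h)$. Put
\[
y_i=\hat h(X_i),\qquad Z=\frac1n\sum_{i=1}^n\tau_M(y_i),\qquad U=\E Z .
\]
Then $y_1,\dots,y_n$ are exchangeable, and
\begin{enumerate}
\item[(i)] $(R_n(M)-b)/2\le U\le2R_n(M)+b$;
\item[(ii)] $\E(y_i)_-^p\le v$ and $\E(-y_i-M)_+\le b$;
\item[(iii)] $\E|\tau_M(y_i)|^q\le M^{q-1}(2U+3b)$ for $q\in[p,2]$;
\item[(iv)] $\Var Z\le M(2U+3b)/n$.
\end{enumerate}
\end{lemma}

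The third lemma derives calibration from the usual i.i.d.\ guarantee.

\begin{lemma}[Calibration]\label{lem:cal}
Let $T:\R^n\to\R$ be monotone. Suppose that $\PP(|T(Y)-\E Y_1|>\eps)\le1/(4n)$ whenever $Y_1,\dots,Y_n$ are i.i.d.\ with $\E|Y_1-\E Y_1|^p\le V$. Then $T$ is $(\eps,V)$-calibrated.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=m\eps$, $R=R_n(M)$ and $b=b(M)$. The assumption on $m$ says that $b\le\eps/64$.

(a) Let $B$ be the supremum in Lemma~\ref{lem:upper}. Then $\E B\le\frac18+\frac1{32}+\frac8{100}<\frac14$. Replacing one batch changes $B$ by at most $1/\kappa$, so the bounded differences inequality gives $\PP(B\ge1/2)\le e^{-\kappa/8}$. If $B<1/2$, then $\mathcal S$ holds.

(b) By monotone convergence it suffices to treat finite $\cF$, and we may assume $R>70\eps$. Apply Lemma~\ref{lem:sel}. By (i), $U\ge34R/70>34\eps$. Fix a batch $j$. Let $K_j$ and $N_j$ be the averages over this batch of $\tau_M(y_i)$ and of $(-y_i-M)_+$. Then
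\[
A_j(\hat h)\ge K_j-N_j,\qquad \E K_j=U,\qquad \E N_j\le b .
\]
Let $s^2$ be the common variance and $c$ the common covariance of the exchangeable variables $\tau_M(y_i)$, with $c=0$ if $n=1$. Since $\Var Z=c+(s^2-c)/n\ge c$, parts (iii) and (iv) give
\[
\Var K_j=\frac{s^2}m+\Big(1-\frac1m\Big)c\le\frac{s^2}m+\Var Z\le2\eps(2U+3b).
\]
If $A_j(\hat h)\le\eps$, then $K_j\le U/2$ or $N_j\ge U/4$. By the inequalities of Chebyshev and Markov,
\[
\PP(A_j(\hat h)\le\eps)\le\frac{8\eps(2U+3b)}{U^2}+\frac{4b}U\le\frac{17\eps}U .
\]
On $\mathcal S$, every $h\in\cH$, of either sign, has $A_j(h)\le\eps$ for at least $\kappa/2$ batches. Markov's inequality for the number of such batches of $\hat h$ yields $\PP(\mathcal S)\le34\eps/U\le70\eps/R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If \eqref{eq:goal} holds with an allowed $m$, then $m\eps\ge M_{140\eps}$. Theorem~\ref{thm:main}(b) gives $R_{m\kappa}(M_{140\eps})\le R_{m\kappa}(m\eps)\le140\eps$, which is the lower bound.

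For the upper bound, take $m=\lceil(64v/\eps^p)^{1/(p-1)}\rceil\le(128v/\eps^p)^{1/(p-1)}$, so that $m\eps\le M_{\eps/128}$. Take $\kappa=\lceil\max\{\nc(\eps/128)/m,\,8\ln(1/\delta)\}\rceil$. Then $R_{m\kappa}(m\eps)\le\eps/128$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
We have $R_n(M_\eps)\ge R_n(M_{140\eps})>140\,b(M_\eps)$. Replace $\cF$ by a finite subclass for which this still holds. By continuity, some $M\in(0,M_\eps)$ satisfies $R_n(M)=140\,b$, where $b=b(M)$. Note that $M/n\le\eps<b$. Lemma~\ref{lem:sel} at this level gives $69.5\,b\le U\le281\,b$. By Chebyshev's inequality,
\begin{equation}\label{eq:Z}
\PP(Z<34b)\le\frac{4b(2U+3b)}{U^2}<0.12 .
\end{equation}

(a) Lower the values $y_i$ to $w_i=\min\{y_i,M\}$. Then $\bar w=Z-N$, where $N=\frac1n\sum_i(-y_i-M)_+$ has mean at most $b$. Also $|w_i|^p\le(y_i)_-^p+|\tau_M(y_i)|^p$, so $\E|w_i|^p\le566\,v$ by (ii) and (iii). Hence, with probability at least $1-0.12-\frac1{32}-\frac{566}{4000}>\frac23$,
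\[
Z\ge34b,\qquad N\le32b,\qquad \frac1n\sum_i|w_i|^p\le4000\,v .
\]
Fix a sample with these properties. Then $\bar w>2\eps$ and $\frac1n\sum_i|w_i-\bar w|^p\le2^p\cdot4000\,v\le V$.

Write $\hat h=s(f-\mu_f)$ with $s\in\{\pm1\}$ and $f\in\cF$. Put $a_i=f(X_i)$ and $u_i=\mu_f+sw_i$, so that $sa_i\ge su_i$ for all $i$. Let $\pi$ be an independent uniform permutation. By monotonicity, and by calibration applied to $u$, with probability at least $3/4$ over $\pi$,
\[
s\,(T(a_\pi)-\mu_f)\ge s\,(T(u_\pi)-\mu_f)\ge\bar w-\eps>\eps .
\]
So $T$ fails on the permuted sample with probability at least $\frac23\cdot\frac34=\frac12$. The permuted sample has law $\cD^n$.

(b) Let $\cG=\{\tau_M\circ(f-\mu_f):f\in\cF\}$. We use the standard argument of unseen points. Let $\cD'$ be the empirical distribution of $2n$ i.i.d.\ points from $\cD$. Generate the input of the estimator from $\cD'$ by drawing $n$ uniform indices in $\{1,\dots,2n\}$, and let $J$ consist of the $n$ smallest indices that were not drawn.

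Condition on the drawn indices, on the points outside $J$, and on any randomness of the estimator. The estimates are now fixed, while the points in $J$ are still i.i.d.\ from $\cD$. Let $\alpha$ be the conditional probability that all estimates are $\eps$-accurate for $\cD'$. Draw the points in $J$ twice independently, with empirical distributions $P_n$ and $P_n'$. If the estimates are accurate both times, then $|P_ng-P_n'g|\le4\eps<4b$ for all $g\in\cG\cup-\cG$.

Take $g=\tau_M\circ\hat h$, with $\hat h$ selected on the first draw, so that $P_ng=Z$. By \eqref{eq:clip}, $\E(P_n'g)^2\le b^2+Mb/n\le2b^2$. With \eqref{eq:Z} this gives
\[
\alpha^2\le\PP(Z<34b)+\PP(P_n'g>30b)\le0.12+\tfrac2{900}<0.35^2 .
\]
Moreover, inequality \eqref{eq:power} of Appendix~\ref{app:lemmas} and $R_{2n}(M)\le140b$ give $\E\sup_{g\in\cG}\int|g|^p\,d\cD'\le561\,v$. So with probability at least $1-0.35-\frac{561}{4000}>\frac12$, the estimator fails and this supremum is at most $4000\,v$. The latter bounds the central moments under $\cD'$ by $V$. Some realization of $\cD'$ therefore has both required properties.
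\end{proof}

\section{Applications}\label{sec:appl}
We now bound the critical sample size in three settings. Here $0<\eps\le v^{1/p}$ and $0<\delta\le1/2$. Note that $m_{\eps/C}=(C^pv/\eps^p)^{1/(p-1)}$ has the same form as the batch size in \eqref{eq:HP}. The proofs are in Appendix~\ref{app:appl}.

\subsection{$k$-Means Clustering over Unbounded Spaces}
\paragraph{Preliminaries.} Let $\cD$ be a distribution on $\R^d$ with mean $\mu$ and $\sigma^2=\E\|X_1-\mu\|^2\in(0,\infty)$. Following \cite{BLHK,HP}, let $\cF_k$ consist of the normalized losses
\[
f_Q(x)=\frac{2\min_{c\in Q}\|x-c\|^2}{\sigma^2+\E\min_{c\in Q}\|X_1-c\|^2},\qquad Q\subset\R^d,\quad 1\le|Q|\le k .
\]

\begin{theorem}\label{thm:kmeans}
If $v\ge1$ bounds the $p$-th central moments of $\cF_k$, then
\[
n^*(\eps,\delta)\le m_{\eps/C}\big(dk\ln(6k)+\ln(1/\delta)\big).
\]
\end{theorem}

The bound of \cite[Theorem 2]{HP} has $dk\ln(6k)\ln(1/\eps)$ in place of $dk\ln(6k)$.

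\subsection{Linear Regression with Lipschitz Losses}\label{sec:reg}
\paragraph{Preliminaries.} Let $\ell$ be $L$-Lipschitz with $\ell(0)=0$, and let $\cF_W$ consist of the functions $(x,y)\mapsto\ell(\langle w,x\rangle-y)$ with $\|w\|\le W$. Let $(\mathbf x,\mathbf y)\sim\cD$ take values in $\R^d\times\R$ and satisfy
\begin{equation}\label{eq:regmom}
8L^p\Big(\sup_{\|w\|\le W}\E|\langle w,\mathbf x\rangle|^p+\E|\mathbf y|^p\Big)\le v .
\end{equation}
Define the effective dimension $d_*=\max\{1,(L^pW^p\E\|\mathbf x\|^p/v)^{2/p}\}$.

\begin{theorem}\label{thm:reg}
Under \eqref{eq:regmom}, we have $d_*\le d$ and
\[
n^*(\eps,\delta)\le m_{\eps/C}\big(d_*+\ln(1/\delta)\big).
\]
Conversely, let $\ell(t)=t_+$, $L=W=1$ and $256\eps\le v^{1/p}$. Any estimator that is uniformly $\eps$-accurate with probability at least $7/8$ under all distributions satisfying \eqref{eq:regmom} needs $n\ge d\,m_{256\eps}$.
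\end{theorem}

\begin{remark}
For Lipschitz losses, \cite{HP} has $d\ln(WL/\eps)$ in place of $d_*$. Bounds based on the unclipped process lose a power of $d$ when $p<2$. To see this, let $\mathbf x$ be a random signed basis vector times $\sqrt d\,(nv/8)^{1/p}$ with probability $1/n$, and zero otherwise. With $\mathbf y=0$ and $\ell(t)=t_+$, the expected supremum is at least of order $\sqrt d\,v^{1/p}n^{1/p-1}$, which leads to $d^{p/(2p-2)}$ in place of $d$. For linear $\ell$, the rate in terms of $d$ is due to Cherapanamjeri et al.\ \cite{CTBJ}. Our truncation of $\|\mathbf x\|$ and our hard distributions follow their approach.
\end{remark}

\subsection{Unbounded Classes of Finite Fat-Shattering Dimension}\label{sec:fat}
\paragraph{Preliminaries.} Let $\fat(\gamma)$ be the largest number of points $x_i$, with levels $t_i$, such that for every choice of signs $s_i$ some $f\in\cF$ has $s_i(f(x_i)-\mu_f-t_i)\ge\gamma$ for all $i$. It is at most the fat-shattering dimension of $\{f+c:f\in\cF,c\in\R\}$, which does not depend on $\cD$. Put
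\[
\Phi(\eps)=\sup_{\eps\le\gamma\le M_\eps}\big(1+\fat(\gamma/4)\big)\,\frac{\min\{\gamma^2,\,v\gamma^{2-p}\}}{\eps^2}.
\]

\begin{theorem}\label{thm:fat}
With $\Phi=\Phi(\eps/C)$, we have
\[
n^*(\eps,\delta)\le\Phi\ln^4(3\Phi)+m_{\eps/C}\ln(1/\delta).
\]
Conversely, let $r\ge1$ be an integer and $32\eps\le\gamma\le M_{256\eps}$. There is a class with $\fat\le2r+1$ at all scales and $\fat=0$ at scales above $\gamma$, with the following property. Any estimator that is uniformly $\eps$-accurate on it with probability at least $7/8$, under all distributions with moment bound $v$, needs $n\ge r\min\{\gamma^2,v\gamma^{2-p}\}/(C\eps^2)$.
\end{theorem}

\begin{remark}
The weight in $\Phi(\eps)$ grows from $1$ at $\gamma=\eps$ to $m_\eps$ at $\gamma=M_\eps$. In contrast, the bound derived in \cite[Remark 1]{HP} for bounded classes gives the weight $m_\eps$ to the dimension at scale $\eps$. For example, let $v=1$ and let $\fat(\gamma)$ be of order $d\gamma^{-a}$ with $2-p\le a\le2$. Up to logarithms and constants in $\eps$, that bound is $d\,\eps^{-a-p/(p-1)}$, while ours is $d\,\eps^{-2}+\eps^{-p/(p-1)}$.
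\end{remark}

\section{Conclusions}
One quantity, the clipped complexity, determines the sample complexity of uniform MoM on every class and distribution, and no monotone calibrated estimator improves on it. Our bounds match up to absolute constants in the accuracy. We do not determine the sharp leading constant, which \cite{HP} also ask for. Two other questions remain: whether constant confidence is enough in Lemma~\ref{lem:cal} at a constant-factor loss in $\eps$ and $V$, and how much can be gained in general by estimators that use linear relations within the class.

\begin{thebibliography}{99}\small
\bibitem{ACHLZ} I. Aden-Ali, Y. Cherapanamjeri, M. M. H{\o}gsgaard, K. G. Larsen, N. Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176, 2026.
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.
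\bibitem{AHMW} N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
\bibitem{AMS} N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. \emph{STOC}, 1996.
\bibitem{AB} M. Anthony, P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge, 1999.
\bibitem{BLHK} O. Bachem, M. Lucic, S. H. Hassani, A. Krause. Uniform deviation bounds for unbounded loss functions like $k$-means. arXiv:1702.08249, 2017.
\bibitem{BM} D. Bartl, S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{CTBJ} Y. Cherapanamjeri, N. Tripuraneni, P. Bartlett, M. Jordan. Optimal mean estimation without a variance. \emph{COLT}, 2022.
\bibitem{CEP} R. Colomboni, E. Esposito, A. Paudice. An improved uniform convergence bound with fat-shattering dimension. \emph{Inf. Process. Lett.}, 2025.
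\bibitem{DLSV} T. Dang, J. C. H. Lee, M. Song, P. Valiant. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784, 2023.
\bibitem{Depersin} J. Depersin. Robust subgaussian estimation with VC-dimension. arXiv:2004.11734, 2020.
\bibitem{DL} J. Depersin, G. Lecu\'e. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. \emph{Probab. Theory Relat. Fields}, 2022.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi, R. I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 2016.
\bibitem{HP} M. M. H{\o}gsgaard, A. Paudice. Uniform mean estimation for heavy-tailed distributions via median-of-means. arXiv:2506.14673, 2025.
\bibitem{JVV} M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 1986.
\bibitem{KW} A. Konheim, B. Weiss. An occupancy discipline and applications. \emph{SIAM J. Appl. Math.}, 1966.
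\bibitem{LLM} G. Lecu\'e, M. Lerasle, T. Mathieu. Robust classification via MOM minimization. \emph{Mach. Learn.}, 2020.
\bibitem{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LM19} G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Relat. Fields}, 2019.
\bibitem{LM21} G. Lugosi, S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.}, 2021.
\bibitem{Minsker} S. Minsker. Uniform bounds for robust mean estimators. arXiv:1812.03523, 2018.
\bibitem{NY} A. Nemirovsky, D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{OR} R. I. Oliveira, L. Resende. Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710, version of February 2023.
\bibitem{ORT} R. I. Oliveira, Z. F. Rico, P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.
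\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{VW} A. van der Vaart, J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}\label{app:lemmas}
We use two standard inequalities \cite{LT,BLM}. \emph{Symmetrization} states that
\[
\E\sup_g(P_ng-\mu_g)\le2\,\E\sup_g\frac1n\sum_i\xi_ig(X_i).
\]
\emph{Contraction} states that, for bounded $A\subset\R^n$ and $L$-Lipschitz functions $\phi_i$,
\[
\E\sup_{a\in A}\sum_i\xi_i\phi_i(a_i)\le L\,\E\sup_{a\in A}\sum_i\xi_ia_i .
\]
If $\phi_i(0)=0$, it also holds with absolute values around both sums and $2L$ in place of $L$. For $q\in[p,2]$, the map $t\mapsto|t|^q$ is $2M^{q-1}$-Lipschitz on $[-M,M]$. So the two inequalities and \eqref{eq:clip} give
\begin{equation}\label{eq:power}
\E\sup_{h\in\cH}P_n|\tau_M\circ h|^q\le M^{q-1}\big(b(M)+4R_n(M)\big).
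\end{equation}
Below, $X'$ is an independent copy of $X$.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Write $g=\tau_M\circ h$ and $R=R_n(M)$. If some point of batch $j$ has $|h|>M$, then $mA_j(g^2)\ge M^2$. Otherwise $A_j(h)=A_j(g)$. Since $|\mu_g|\le b$, in both cases
\[
\ind\{|A_j(h)|>\eps\}\le\frac{mA_j(g^2)}{M^2}+\frac{b+|A_j(g)-\mu_g|}{\eps}.
\]
Average over $j$ and take the expected supremum over $h$. By \eqref{eq:power}, the first term contributes at most $(b+4R)/\eps$. By \eqref{eq:clip}, $\E|A_j(g)-\mu_g|\le\sqrt{Mb/m}=\sqrt{\eps b}$. Symmetrization over the batches, followed by contraction for $t\mapsto|t|$, gives
\[
\E\sup_h\frac1\kappa\sum_j|A_j(g)-\mu_g|\le\sqrt{\eps b}+2\,\E\sup_h\frac1\kappa\sum_j\xi_j(A_j(g)-\mu_g).
\]
By Jensen's inequality, the last expectation is at most $\E\sup_h\frac1n\sum_i\xi_{j(i)}(g(X_i)-g(X_i'))$, where $j(i)$ is the batch of $i$. Swapping $X_i$ with $X_i'$ preserves the joint law, so we may replace the $\xi_{j(i)}$ by $n$ independent signs. The result is at most $2R$. Adding the contributions proves the lemma.
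\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sel}]
Write $\tau=\tau_M$. The function $\hat h$ does not depend on the order of the sample, so the $y_i$ are exchangeable.

(i) Let $g$ range over the class $\{\tau\circ h:h\in\cH\}$, which is closed under negation and has $|\mu_g|\le b$. Symmetrization gives $U\le2R_n(M)+b$. In the other direction, by Jensen's inequality and swapping,
\[
R_n(M)-b\le\E\sup_g\frac1n\sum_i\xi_i(g(X_i)-\mu_g)\le\E\sup_g\frac1n\sum_i(g(X_i)-g(X_i'))\le2U .
\]

(ii) Let $S(h)=\sum_{l}\tau(h(X_l))$ and $S_i(h)=\sum_{l\ne i}\tau(h(X_l))$. Let $\hat h_i$ be the first maximizer of $S_i$, and put $z_i=\hat h_i(X_i)$. The inequalities $S(\hat h_i)\le S(\hat h)$ and $S_i(\hat h)\le S_i(\hat h_i)$ can be rewritten as
\begin{equation}\label{eq:sandwich}
\tau(z_i)\le S(\hat h)-S_i(\hat h_i)\le\tau(y_i).
\end{equation}
This sandwich is familiar from variance bounds for suprema \cite[Chapter 11]{BLM}. We claim that in fact
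\[
z_i\le y_i .
\]
If $\tau(z_i)<\tau(y_i)$, this holds because $\tau$ is nondecreasing. Otherwise both inequalities in \eqref{eq:sandwich} are equalities. Then $\hat h_i$ maximizes $S$ and $\hat h$ maximizes $S_i$. Each of the two comes no later than the other in the ordering, so $\hat h=\hat h_i$ and $z_i=y_i$.

Since $\hat h_i$ is independent of $X_i$, we get $\E(y_i)_-^p\le\E|z_i|^p\le v$. The second bound in (ii) follows from $(-t-M)_+\le t_-^p/M^{p-1}$.

(iii) Every $t\in[\tau(z_i),\tau(y_i)]$ satisfies
\begin{equation}\label{eq:between}
|t|^q\le|\tau(z_i)|^q+2M^{q-1}\big(\tau(y_i)-\tau(z_i)\big).
\end{equation}
By exchangeability, $\E\tau(y_i)=U$. By independence, \eqref{eq:clip} applies to $z_i$. So the right side of \eqref{eq:between} has mean at most $M^{q-1}(b+2U+2b)$. Take $t=\tau(y_i)$.

(iv) The variable $S_i(\hat h_i)$ does not depend on $X_i$. The Efron--Stein inequality therefore gives $\Var S(\hat h)\le\sum_i\E(S(\hat h)-S_i(\hat h_i))^2$. By \eqref{eq:sandwich} and \eqref{eq:between} with $q=2$, each term is at most $M(2U+3b)$. Finally, $Z=S(\hat h)/n$.
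\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
We may assume $w_1\le\dots\le w_n$. Let $I_1,\dots,I_n$ be independent and uniform on $\{1,\dots,n\}$. The variables $Y_j=w_{I_j}$ are i.i.d.\ with mean $\bar w$ and $p$-th central moment at most $V$.

Let $E$ be the event that, for every $l$, the $l$-th smallest of the $I_j$ is at most $l$. Such sequences are the parking functions, and there are $(n+1)^{n-1}$ of them \cite{KW}. So $\PP(E)\ge1/n$.

Let $\pi(j)$ be the rank of $I_j$, with ties broken uniformly at random. The event $E$ is invariant under permutations of the $I_j$, so $\pi$ is uniform given $E$. On $E$ we have $I_j\le\pi(j)$ for all $j$, and hence $T(Y)\le T(w_\pi)$. Therefore
\[
\PP(T(w_\pi)<\bar w-\eps)\le\PP(T(Y)<\bar w-\eps\mid E)\le n\,\PP(T(Y)<\bar w-\eps).
\]
Sorting $w$ in decreasing order gives the same inequality for deviations above $\bar w+\eps$. The two right sides sum to at most $1/4$.
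\end{proof}

\section{Proofs of the Applications}\label{app:appl}
\subsection{Upper Bounds}
Fix $\eps\le v^{1/p}$ and put $M=M_\eps$. In each case we show that $R_n(M)\le C\eps$ for a suitable $n$. This gives $\nc(C\eps)\le n$. The stated bound then follows from Corollary~\ref{cor:main} after rescaling $\eps$, since $m_{\eps/t}\ge t^2m_\eps$ for $t\ge1$ absorbs constant factors. We will use
\[
vM^{2-p}=\eps^2m_\eps,\qquad v^{1/p}\le\eps\sqrt{m_\eps}.
\]
For any measurable set $A$, bounding $|\tau_M|$ by $M$ outside $A$ and using contraction on $A$ gives
\begin{equation}\label{eq:split}
R_n(M)\le M\,\cD(A^c)+\frac{\sup_f|\mu_f|}{\sqrt n}+\E\sup_{f\in\cF}\Big|\frac1n\sum_i\xi_if(X_i)\ind_A(X_i)\Big| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
By translating and scaling, assume $\mu=0$ and $\sigma=1$. By \cite[Lemma 1]{BLHK}, restated in \cite{HP}, the class $\cF_k$ has pseudo-dimension at most $D=6k(d+4)\log_2(6k)$, and $0\le f_Q\le s$ for $s(x)=4\|x\|^2+8$. The entropy bound \cite[Theorem 2.6.7]{VW} and Dudley's inequality then give, for any finite list of points,
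\[
\E\sup_Q\Big|\sum_i\xi_if_Q(x_i)\Big|\le C\Big(D\sum_is(x_i)^2\Big)^{1/2}.
\]
The function $\|x\|^2=f_{\{0\}}(x)$ belongs to $\cF_k$ and has mean $1$. So $\|s\|_{L_p}\le4v^{1/p}+12\le16v^{1/p}$. Take $A=\{s\le16M\}$. Then $M\cD(A^c)\le\eps$ and $\E s^2\ind_A\le256\,\eps^2m_\eps$. Also $0\le\mu_f\le2\le2v^{1/p}$. Thus \eqref{eq:split} gives $R_n(M)\le C\eps$ for $n\ge Dm_\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:reg}]
Rescaling $\ell$, $\mathbf x$ and $\mathbf y$, assume $L=W=1$. By \eqref{eq:regmom}, $\E|f|^p\le v/4$ for all $f\in\cF_W$. So the central moments are at most $v$, and $|\mu_f|\le v^{1/p}$. Averaging \eqref{eq:regmom} over $w=d^{-1/2}(\xi_1,\dots,\xi_d)$ and using Khintchine's inequality $\E|\langle\xi,x\rangle|\ge\|x\|/\sqrt2$ gives $\E\|\mathbf x\|^p\le(2d)^{p/2}v/8$. Hence $d_*\le d$.

Take $A=\{\|x\|\le\sqrt{d_*}M,\ |y|\le M\}$. Since $\E\|\mathbf x\|^p\le d_*^{p/2}v$ and $\E|\mathbf y|^p\le v$,
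\[
M\cD(A^c)\le2\eps,\qquad \E\|\mathbf x\|^2\ind_A\le d_*\eps^2m_\eps,\qquad \E\,\mathbf y^2\ind_A\le\eps^2m_\eps .
\]
By contraction and the Cauchy--Schwarz inequality, the last term of \eqref{eq:split} is at most $2(\sqrt{d_*}+1)\,\eps\sqrt{m_\eps/n}$. So $R_n(M)\le7\eps$ for $n\ge d_*m_\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fat}]
Let $\Phi=\Phi(\eps)$, which we may assume finite. Taking $\gamma=M$ shows that $\Phi\ge m_\eps\ge1$. Let $n=\lceil\Phi\ln^4(3\Phi)\rceil$ and $R=R_n(M)$. Put $\gamma_j=2^{-j}M$ for $0\le j\le J=\lfloor\log_2m_\eps\rfloor$, so that $\eps\le\gamma_J<2\eps$.

Condition on the sample, and view the functions $g=\tau_M\circ(f-\mu_f)$ as vectors in $\R^n$. Clipping does not increase the fat-shattering dimension, and $M/\gamma_j\le n$. By the covering bound of \cite{ABCH}, in the form of \cite[Theorem 12.8]{AB}, these vectors have a $\gamma_j$-cover in the maximum norm whose size $N_j$ satisfies
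\[
\ln(2N_j)\le C\big(1+\fat(\gamma_j/4)\big)\ln^2(3n).
\]
Let $g_0=0$. For $j\ge1$, obtain $g_j$ from the element of this cover nearest to $g$ by setting to zero all coordinates of absolute value at most $2\gamma_j$. Then $\|g-g_j\|_\infty\le3\gamma_j$, and $g_j$ vanishes wherever $|g|\le\gamma_j$.

Let $\hat v=\sup_gP_n|g|^p$. The vector $g_j-g_{j-1}$ has at most $n\min\{1,\hat v/\gamma_j^p\}$ nonzero coordinates, each of absolute value at most $9\gamma_j$. So
\[
\|g_j-g_{j-1}\|_2^2\le81n\,(1+\hat v/v)\min\{\gamma_j^2,v\gamma_j^{2-p}\}.
\]
For a finite set $A\subset\R^n$, Massart's inequality states that $\E\max_{a\in A}|\langle\xi,a\rangle|\le\max_{a\in A}\|a\|_2\sqrt{2\ln(2|A|)}$. Apply it to the at most $N_jN_{j-1}$ differences at each level, sum over $j$, and average over the sample. This yields
\[
R\le6\eps+C\eps J\ln(3n)\sqrt{\Phi/n}\,\sqrt{1+\E\hat v/v}\le6\eps+C\eps\sqrt{2+4R/\eps},
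\]
where the last step uses $\E\hat v\le v(1+4R/\eps)$ from \eqref{eq:power}. Solving for $R/\eps$ gives $R\le C\eps$.
\end{proof}

\subsection{Lower Bounds}
Both lower bounds use one construction. Let $32\eps\le\gamma\le M_{256\eps}$ and $q=\min\{1,v/(8\gamma^p)\}$. Then $\gamma q\ge32\eps$, so $\eta=16\eps/(\gamma q)\le1/2$. Take $2r+1$ points, called $x_0$ and $x_{j,s}$ for $j\le r$ and $s=\pm1$. For $\omega\in\{\pm1\}^r$, let $f_\omega$ equal $\gamma$ at the points $x_{j,\omega_j}$ and $0$ elsewhere. Let $\cD_\omega$ give mass $1-q$ to $x_0$ and mass $q(1+\eta s\omega_j)/(2r)$ to $x_{j,s}$.

Write $H$ for the Hamming distance. The mean of $f_{\omega'}$ under $\cD_\omega$ is
\[
\gamma q(1+\eta)/2-16\eps\,H(\omega,\omega')/r .
\]
Suppose that an estimator is uniformly $\eps$-accurate with probability at least $7/8$ under each $\cD_\omega$, and let $\hat\omega$ maximize its estimates. On success $H(\omega,\hat\omega)\le r/8$, so $\E H(\omega,\hat\omega)\le r/4$.

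Assouad's lemma \cite[Theorem 2.12]{Tsy} gives $\max_\omega\E H(\omega,\hat\omega)\ge r(1-t)/2$, where $t$ is the largest total variation distance between $\cD_\omega^n$ and $\cD_{\omega'}^n$ with $H(\omega,\omega')=1$. Thus $t\ge1/2$. For such a pair, the Kullback--Leibler divergence per point is $\frac{q\eta}r\ln\frac{1+\eta}{1-\eta}\le3q\eta^2/r$. Pinsker's inequality now gives
\begin{equation}\label{eq:assouad}
n\ge\frac r{6q\eta^2}=\frac{r\gamma^2q}{1536\,\eps^2}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:reg}]
Take $r=d$ and $\gamma=M_{256\eps}=256\eps\,m_{256\eps}\ge32\eps$. Let $\mathbf y=0$, $x_0=0$ and $x_{j,s}=s\gamma\sqrt d\,e_j$. The unit vector $w=\omega/\sqrt d$ realizes $f_\omega$. For $\|w\|\le1$, each $\cD_\omega$ has
\[
\E|\langle w,\mathbf x\rangle|^p=q\gamma^pd^{p/2-1}\sum_j|w_j|^p\le q\gamma^p\le v/8,
\]
so \eqref{eq:regmom} holds. By \eqref{eq:assouad} and $\gamma q\ge32\eps$, we get $n\ge d\gamma/(48\eps)\ge d\,m_{256\eps}$.
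\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fat}]
Take the class $\{f_\omega\}$. Its domain has $2r+1$ points and its centered members take values in $[-\gamma,\gamma]$, which gives the claims about $\fat$. Under each $\cD_\omega$, the central moments are at most $2^pq\gamma^p\le v$. The bound follows from \eqref{eq:assouad}, since $\gamma^2q\ge\min\{\gamma^2,v\gamma^{2-p}\}/8$.
\end{proof}

\end{document}
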